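# Optimality conditions for piecewise smooth objective functions from a single expansion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Griewank and Walther derived necessary and sufficient conditions for local minimizers of objective functions in abs-normal form, assuming twice differentiable data and the Linear Independence Kink Qualification (LIKQ). We give a short proof of their main theorem. Under LIKQ the active switching variables can be completed to a system of local coordinates. In these coordinates the objective has a separated expansion, from which both the necessary and the sufficient conditions can be read off. The proof uses the implicit function theorem once and Taylor's formula once. It requires no branch problems and no result from constrained optimization. The theorem is stated with the full Hessian of the Lagrangian, which restores a term missing from a formula in the original preprint. We illustrate the argument on two functions of Nesterov.

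**Keywords:** Abs-normal form, kink qualification, local coordinates, tangential stationarity, normal growth, projected Hessian

## 1 Introduction and assumptions

The idea of this paper is already visible in Nesterov's two nonsmooth Rosenbrock variants, studied in [3],

$$\varphi_1(x)=\tfrac14(x_1-1)^2+\sum_{i=1}^{n-1}|x_{i+1}-2x_i^2+1|, \tag{1}$$

$$\varphi_2(x)=\tfrac14|x_1-1|+\sum_{i=1}^{n-1}\bigl|x_{i+1}-2|x_i|+1\bigr|. \tag{2}$$

Take $u=x_1-1$ and the arguments $v_1,\dots,v_{n-1}$ of the summands as new variables. In both cases this substitution is a homeomorphism of $\mathbb R^n$. It turns the functions into $\frac14u^2+\|v\|_1$ and $\frac14|u|+\|v\|_1$, whose only local minimizer is the origin. We will see that under LIKQ every objective in abs-normal form separates in a similar way, locally and up to a negligible remainder.

The optimality conditions in question are due to Griewank and Walther [2, Proposition 4]. With $m$ active kinks, their proof covers a neighborhood of the candidate point by $2^m$ smooth inequality constrained branch problems. It verifies a constraint qualification for each, applies the Karush-Kuhn-Tucker (KKT) theorem, and compares the multipliers across the branches. The second order assertions are then taken from smooth optimization theory, after elimination of the inactive switches.

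Hegerhorst-Schultchen and Steinbach [5] extended the theorem to constrained problems, again on the basis of KKT theory. In [4] the conditions are shown to correspond to those for complementarity constrained programs [10]. For the larger class of disjunctive programs, Mehlitz [8] derives such conditions from tangent cones and second order tangent sets.

The earlier work closest to our method is the critical point theory of Jongen and his coauthors. There the active constraints serve as local coordinates, and the multipliers appear as partial derivatives in them. See [6] for smooth programs, [7] for complementarity constraints, and [11, Lemma 2.1, Remark 2.1] for switching constraints. In that theory nondegenerate minimizers are recognized by means of a Morse lemma. We borrow the choice of coordinates, but need neither a complementarity reformulation nor a Morse lemma. The split into smooth and kink directions is that of the $\mathcal{VU}$ decomposition [9]. Replacing the objective by the Lagrangian along the switching equation is a classical device, which also appears in the proof of [2, Proposition 2].

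Our contribution is to combine these ideas into one formula, Eq. (11) below, that yields every assertion of the theorem. Its derivation is the same for all switching depths, makes no distinction between sign patterns, and quotes nothing beyond calculus. The theorem itself is that of [2], with one correction to the formula for the Hessian, which is explained after the proof. Numbered references to [2] follow the preprint of March 7, 2016.

The remainder of this section fixes the notation. Section 2 constructs the coordinates. Section 3 derives the expansion and the main result, Proposition 1, and then returns to the two examples. Section 4 gives a summary and outlook.

### Objectives in abs-normal form

As in [1, 2], the objective $\varphi:\mathbb R^n\to\mathbb R$ is given by

$$z=F(x,|z|),\qquad \varphi(x)=f(x,|z|), \tag{3}$$

where $F:\mathbb R^{n+s}\to\mathbb R^s$ and $f:\mathbb R^{n+s}\to\mathbb R$ are twice differentiable, and hence $C^1$, in the region of interest. Each $F_i$ depends only on $x$ and $|z_1|,\dots,|z_{i-1}|$. The switching equation therefore has a unique solution $z(x)$, which is continuous in $x$.

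Fix a point $x_*$. Let $\sigma=\operatorname{sgn}z(x_*)$, let $\alpha=\{i:\sigma_i=0\}$ be the active set, and put $m=|\alpha|$. We separate active and inactive components by writing

$$\check z=(z_i)_{i\in\alpha},\quad \check F=(F_i)_{i\in\alpha},\qquad \hat z=(\sigma_iz_i)_{i\notin\alpha},\quad \hat F=(\sigma_iF_i)_{i\notin\alpha}.$$

We regard $f,\check F,\hat F$ as functions of $p=(x,\hat z)$ and of a free variable $\bar z\in\mathbb R^m$. Here $\hat z$ takes the place of the inactive absolute values and $\bar z$ that of the active ones. As long as $\hat z>0$, the system (3) is equivalent to

$$\check z=\check F(p,|\check z|),\qquad \hat z=\hat F(p,|\check z|),\qquad \varphi(x)=f(p,|\check z|). \tag{4}$$

Put $p(x)=(x,\hat z(x))$ and $p_*=p(x_*)$, and note that $\hat z>0$ for all $p$ near $p_*$. Derivatives of $f,\check F,\hat F$ and of the Lagrangian are taken at $(p,\bar z)=(p_*,0)$. Gradients are row vectors, and absolute values and inequalities between vectors are understood componentwise.

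## 2 Linear kink independence

Since $\hat F_{\hat z}$ is strictly lower triangular, we may define

$$W=(I-\hat F_{\hat z})^{-1}\hat F_x,\qquad T=\begin{bmatrix}I\\ W\end{bmatrix},\qquad \check Z=\check F_x+\check F_{\hat z}W\in\mathbb R^{m\times n}.$$

**Definition 1** (LIKQ [2]). *The linear independence kink qualification holds at $x_*$ if $\check Z$ has rank $m$.*

Under LIKQ let the columns of $\check U\in\mathbb R^{n\times(n-m)}$ be an orthonormal basis of the nullspace of $\check Z$. We introduce the *kink coordinates*

$$u=\check U^\top(x-x_*)\in\mathbb R^{n-m},\qquad v=\check z(x)\in\mathbb R^m, \tag{5}$$

and the square matrix

$$B=\begin{bmatrix}\check U^\top&0\\ \check F_x&\check F_{\hat z}\\ \hat F_x&\hat F_{\hat z}-I\end{bmatrix},\qquad\text{which satisfies}\qquad B\,T\check U=\begin{bmatrix}I\\0\\0\end{bmatrix}. \tag{6}$$

**Lemma 1** (Kink coordinates). *If LIKQ holds at $x_*$, then $B$ is nonsingular, the map $x\mapsto(u,v)$ is a homeomorphism between neighborhoods of $x_*$ and $0$, and*

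$$p(x)-p_*=T\check Uu+o(\|u\|)+O(\|v\|). \tag{7}$$

*Proof.* Suppose that $B$ annihilates $(\xi,\zeta)$. The last block row gives $\zeta=W\xi$, and the middle one then gives $\check Z\xi=0$. The first says that $\xi$ is orthogonal to the nullspace of $\check Z$. Hence $\xi=0$ and $\zeta=0$.

Now treat $u,v,\bar z$ as independent parameters in the smooth system

$$\check U^\top(x-x_*)=u,\qquad \check F(p,\bar z)=v,\qquad \hat F(p,\bar z)-\hat z=0. \tag{8}$$

When they vanish, $p_*$ is a solution and the Jacobian with respect to $p$ is $B$. By the implicit function theorem, (8) has for small parameters exactly one solution $p=P(u,v,\bar z)$ near $p_*$, and $P$ is $C^1$. By (6), $P_u(0)=T\check U$.

Finally set $\bar z=|v|$. In view of (4), the system (8) then says precisely that $p=p(x)$ and that $(u,v)$ are the kink coordinates of $x$. So $p(x)=P(u,v,|v|)$ for $x$ near $x_*$, and the $x$ component of $P(u,v,|v|)$ is a continuous local inverse of the continuous map (5). The differentiability of $P$ at $0$ gives (7). $\square$

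## 3 Expansion and main result

For multipliers $\check\lambda\in\mathbb R^m$ and $\hat\lambda\in\mathbb R^{s-m}$ we define the Lagrangian and its reduced Hessian by

$$\mathcal L(p,\bar z)=f+\check\lambda^\top\check F+\hat\lambda^\top(\hat F-\hat z),\qquad \check H=T^\top\mathcal L_{pp}\,T. \tag{9}$$

The multipliers can be chosen before anything is known about optimality. Since $B$ is nonsingular, there is exactly one triple $(r,\check\lambda,\hat\lambda)$ with

$$f_p=[\,r^\top,\,-\check\lambda^\top,\,-\hat\lambda^\top\,]\,B,\qquad\text{that is,}\qquad \mathcal L_p=[\,r^\top\check U^\top,\ 0\,]. \tag{10}$$

**Lemma 2** (Separated expansion). *Assume LIKQ at $x_*$, take $r,\check\lambda,\hat\lambda$ from (10), and put $M=\check U^\top\check H\check U$. Then, as $(u,v)\to0$,*

$$\varphi(x)-\varphi(x_*)=r^\top u+\tfrac12u^\top Mu+\sum_{i\in\alpha}\bigl(\mathcal L_{\bar z_i}|v_i|-\check\lambda_iv_i\bigr)+o\bigl(\|u\|^2+\|v\|\bigr). \tag{11}$$

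*Proof.* By (4) we have $\varphi(x)=\mathcal L(p(x),|v|)-\check\lambda^\top v$. With $d=p(x)-p_*$, Taylor's formula for $\mathcal L$ at $(p_*,0)$ therefore gives

$$\varphi(x)-\varphi(x_*)=\mathcal L_pd+\tfrac12d^\top\mathcal L_{pp}d+\mathcal L_{\bar z}|v|-\check\lambda^\top v+o(\|d\|^2)+O\bigl(\|d\|\|v\|+\|v\|^2\bigr).$$

By (10) the first term equals $r^\top u$ exactly. Inserting (7) turns the second into $\frac12u^\top Mu$. The error made in doing so and the two remainders are $o(\|u\|^2)+O(\|u\|\|v\|+\|v\|^2)$, and hence $o(\|u\|^2+\|v\|)$. $\square$

**Proposition 1** (Optimality in abs-normal form, [2, Proposition 4]). *Let $\varphi$ be given by (3) with twice differentiable $F$ and $f$, and let LIKQ hold at $x_*$. If $x_*$ is a local minimizer of $\varphi$, then there are unique multipliers $\check\lambda,\hat\lambda$ satisfying*

*Tangential stationarity:*

$$[f_x,\ f_{\hat z}]=-[\check\lambda^\top,\ \hat\lambda^\top]\begin{bmatrix}\check F_x&\check F_{\hat z}\\ \hat F_x&\hat F_{\hat z}-I\end{bmatrix}, \tag{12}$$

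*Normal growth:*

$$\mathcal L_{\bar z}=f_{\bar z}+\check\lambda^\top\check F_{\bar z}+\hat\lambda^\top\hat F_{\bar z}\ \ge\ |\check\lambda|^\top, \tag{13}$$

*Positive curvature, with $\check H$ from (9):*

$$\check U^\top\check H\check U\succeq0. \tag{14}$$

*Conversely, suppose that (12)–(14) hold, that all inequalities in (13) are strict, and that $\det(\check U^\top\check H\check U)>0$. Then $x_*$ is a strict local minimizer.*

*Proof.* Equation (12) is (10) with $r=0$. It is therefore solvable exactly when $r=0$, and its only solution is then the pair of multipliers used in Lemma 2. By Lemma 1, $x_*$ is a local minimizer exactly when the right hand side of (11) is nonnegative for all small $(u,v)$.

Suppose that this is the case. Taking $v=0$ gives $r^\top u+\frac12u^\top Mu+o(\|u\|^2)\ge0$ for all small $u$, so $r=0$ and $M\succeq0$. Taking $u=0$ and $v=\pm te_i$ with $t\searrow0$ gives $\mathcal L_{\bar z_i}\mp\check\lambda_i\ge0$. These are (12), (14) and (13).

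Under the hypotheses of the converse we have $r=0$, $M\succ0$ and $\mathcal L_{\bar z_i}>|\check\lambda_i|$ for all $i\in\alpha$. The explicit terms in (11) then add up to at least $2c(\|u\|^2+\|v\|)$ for some $c>0$. Near $x_*$ it follows that

$$\varphi(x)-\varphi(x_*)\ge c\,(\|u\|^2+\|v\|),$$

and the right hand side is positive for $x\ne x_*$. $\square$

The cases $m=0$ and $m=n$ are included. In the first, $v$ and (13) are absent. In the second, $u$ and the two conditions on $M$ are absent. The orthonormality of $\check U$ is no restriction, because another basis of the nullspace replaces $M$ by a congruent matrix.

### Curvature of the inactive switches

The proof in [2] appeals to the Hessian of the Lagrangian after the inactive switches have been eliminated. This is the matrix $\check H$ of (9). Indeed, let $\hat z^0(x)$ solve $\hat z=\hat F(x,\hat z,0)$, so that its Jacobian at $x_*$ is $W$. The Lagrangian after elimination is

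$$(f+\check\lambda^\top\check F)(x,\hat z^0(x),0)=\mathcal L(x,\hat z^0(x),0).$$

Since $\mathcal L_{\hat z}=0$, its Hessian at $x_*$ is $T^\top\mathcal L_{pp}T$.

The explicit formula [2, Eq. (30)] omits the term $\hat\lambda^\top\hat F$, although it is present in [2, Eq. (37)]. The omission is harmless if $\hat F$ is affine or if all switches are active. In general the term is needed, as one sees from

$$z=1+x^2,\qquad f(x,|z|)=\pm\bigl(|z|-\tfrac12x^2\bigr),\qquad \varphi(x)=\pm\bigl(1+\tfrac12x^2\bigr).$$

At $x_*=0$ no switch is active, $\hat\lambda=\pm1$, and $\check H=\pm1=\varphi''(0)$. Without the term one obtains $\mp1$, which would reject the minimizer for the upper sign and accept the maximizer for the lower sign. Proposition 1 is thus the theorem of [2] with the Hessian that its proof calls for.

### Application to Nesterov variants

For $\varphi_1$ all $n-1$ switches are active at $x_*=(1,\dots,1)$. The rows $e_{i+1}^\top-4e_i^\top$ of $\check Z$ are independent, and its nullspace is spanned by $(1,4,\dots,4^{n-1})$. Since $f_x=0$, we get

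$$r=0,\qquad \check\lambda=0,\qquad \mathcal L_{\bar z}=(1,\dots,1),\qquad \check H=\tfrac12e_1e_1^\top.$$

Hence $M>0$, and the sufficient conditions hold.

For $\varphi_2$ the switching variables are $x_1,\dots,x_{n-1}$, then $x_1-1$, and finally $\ell_i=x_{i+1}-2|x_i|+1$ for $i<n$. Consider a point where all $\ell_i$ vanish and $x_k=0$ for some $k<n$. These are the $2^{n-1}-1$ Clarke stationary points that are not minimizers [3]. Here $0<|x_j|<1$ for $j<k$ and $|x_j|=1$ for $j>k$, so the active switches are exactly $x_k$ and the $\ell_i$.

The rows of $\check Z$ are $e_k^\top$ and $e_{i+1}^\top-2\sigma_ie_i^\top$. A null vector vanishes in position $k$, hence in all later positions and, since $\sigma_j\neq0$ for $j<k$, in all earlier ones. So LIKQ holds with $m=n$.

Now move along the coordinate axis on which $x_k=t$ and all $\ell_i$ stay zero. There $x_j=\sigma_j(1+x_{j+1})/2$ for $j<k$, and $\varphi_2=\frac14(1-x_1)$. Consequently

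$$\varphi_2(x)-\varphi_2(x_*)=-\sigma_1\cdots\sigma_{k-1}\,2^{-(k+1)}\,t.$$

Comparison with (11) gives $\mathcal L_{\bar z_k}=0<2^{-(k+1)}=|\check\lambda_k|$. Thus normal growth fails, in agreement with [2, Lemma 5], and the axis supplies a descent path.

## 4 Summary and Outlook

Under LIKQ the active switching variables can be varied independently of each other and of the tangential variables. In these coordinates a twice differentiable abs-normal form is, up to a remainder $o(\|u\|^2+\|v\|)$, a quadratic in $u$ plus a sum of univariate kinks. Tangential stationarity and positive curvature say that the quadratic is minimal at the origin. Normal growth says the same of each kink. This also explains why $m$ inequalities suffice for $2^m$ sign patterns.

Like the original theorem, the expansion (11) does not decide the borderline cases in which normal growth holds with equality or the projected Hessian is singular. In the first case one would have to retain the quadratic terms involving the corresponding $v_i$. For constrained problems as in [5], it seems natural to adjoin the active constraint values to the coordinates. Without LIKQ the switching variables can in general no longer be prescribed freely, and the present argument does not apply.
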